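# The Exact Exponent of the Subdeterminant in Mizuno's Simplex Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno combines Tardos's rounding scheme with the dual simplex method and Dantzig's rule. For an $m\times n$ integer matrix with largest subdeterminant $\Delta$, he bounds the number of pivots by $O(m^3n^4\Delta^3\log(n\Delta))$ when all the artificial problems are nondegenerate. We show that the correct exponent of $\Delta$ is two. Whenever $n\ge 3m$ and $m\ge 80\log(2n\Delta)$, we construct a nondegenerate problem on which the algorithm, started from a specified basis, makes $\Omega(m^2n^2\Delta^2)$ pivots. In the same range, every correct choice of its scale and threshold as functions of $m,n,\Delta$ still needs $\Omega(m^3\Delta^2)$ pivots. Conversely, if an optimal solution exists and Mizuno's nondegeneracy assumption holds, the algorithm makes $O(m^2n^3\Delta^2\min\{\Delta,m\log 2\Delta\}\log(2n\Delta))$ pivots. Both directions follow from a result on Dantzig's rule itself. For integer costs bounded by $U$, the worst-case number of distinct solutions it generates is $\Delta U$, up to logarithms and a polynomial in $m$, while the Kitahara–Mizuno bound gives $\Delta^2U$.

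**Keywords:** Linear programming, Simplex method, Dantzig's rule, Subdeterminant, Lower bound.

## 1 Introduction

Mizuno [7] obtains an algorithm for linear programming (LP) by placing the dual simplex method inside the rounding scheme of Tardos [11]. His analysis rests on bounds of Kitahara and Mizuno [4, 5], which generalize work of Ye [12]. We ask how far this analysis can be improved, and we determine the exponent of the largest subdeterminant. The problem is

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1}$$

where $A$ is an $m\times n$ integer matrix of rank $m$ with columns $a_i$. Let $\Delta$ be the largest absolute value of a subdeterminant of $A$. The algorithm solves artificial problems of the form

$$\max\ b^Ty\quad\text{subject to}\quad A^Ty+z=d,\ z\ge0, \tag{2}$$

where $d$ is an integer vector with $\|d\|_\infty\le U$. It uses the *scale* $U=n^2\Delta$ and the *threshold* $\tau=n\Delta$ as follows.

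**Step 0:** If $c$ is integral and $\|c\|_\infty\le U$, solve (2) with $d=c$ and stop. Otherwise put $K=\{1,\dots,n\}$.

**Step 1:** Project $c_K$ onto the kernel of $A_K$. Stop if the projection vanishes. Otherwise scale it to a vector $\tilde c$ with $\|\tilde c\|_\infty=U$, and round $\tilde c$ up to an integer vector $d$.

**Step 2:** Solve (2) with $A_K$ in place of $A$, and stop if it has no optimal solution. Otherwise let $\bar y$ be the solution found, delete $J=\{i\in K\mid \tilde c_i-a_i^T\bar y\ge\tau\}$ from $K$, and return to Step 1.

Each problem (2) is solved by the dual simplex method with Dantzig's rule, after a first phase that starts from an arbitrary basis.

The table compares the known bounds on the number of pivots with ours. We write $\rho=\min\{\Delta,\ m\log2\Delta\}$.

| | One problem (2) | Whole algorithm |
|---|---|---|
| Upper bound from [4, 7] | $O(m^3\Delta^2U\log(2m\Delta U))$ | $O(m^3n^4\Delta^3\log(2n\Delta))$ |
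| New upper bound | $O(m^2\Delta U\rho\log(2m\Delta U))$ | $O(m^2n^3\Delta^2\rho\log(2n\Delta))$ |
| New lower bound | $\Omega(m^2\Delta U)$ | $\Omega(m^2n^2\Delta^2)$ |

The upper bounds assume nondegeneracy and the existence of an optimal solution. The lower bounds are attained by such problems from a specified starting basis. They require $n\ge3m$, that $m$ be at least a constant times $\log(2\Delta U)$, and that $U\ge m/2$.

Since $m$ and $n$ may be logarithmic in $\Delta$, no bound of the form $\mathrm{poly}(m,n)\,\Delta^{2-\epsilon}$ holds for the algorithm. The bound $\mathrm{poly}(m,n)\,\Delta^2\log^2 2\Delta$ does hold. We also show that no correct choice of $U$ and $\tau$ lowers the exponent. For bounded $\Delta$, and in particular for totally unimodular matrices, the bounds for one problem agree up to a single logarithm.

The bound of [4] on the number of distinct solutions is $m^2(\gamma/\delta)\log(m\gamma/\delta)$, where $\gamma$ and $\delta$ are the largest and smallest positive entries of $z$ in basic feasible solutions. Cramer's rule charges one factor $\Delta$ to $\gamma$ and another to $1/\delta$. The same square appears in the later bound of Kukharenko and Sanità [6]. We avoid it by comparing only bases whose determinants have about the same size. The underlying contraction argument is that of [4, 5, 12], which Orlin [9] used earlier for networks. A primal version of the algorithm is studied in [8].

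The closest lower bounds we know are those of Kitahara and Mizuno [2, 3], including a Klee–Minty variant that takes exactly $\gamma/\delta$ pivots, and the exponential network examples of Zadeh [13] and of Disser and Skutella [1]. The counter in our example is a version, for node potentials, of the recursive network in [1, 13]. What is new is that $\Delta$, $U$ and two factors of $m$ multiply in a single nondegenerate problem with prescribed $\Delta$, and that its cost vector is unchanged by Tardos's projection.

Logarithms are to base 2, and $U$ is a positive integer. For a basis $B$, put $D_B=|\det A_B|$, and let $x^B$ and $(y^B,z^B)$ be the primal and dual basic solutions. Problem (2) is *nondegenerate* if every basic feasible solution has exactly $m$ zero slacks. By Cramer's rule, each entry of $D_Bz^B$ is zero or, up to sign, a minor of order $m+1$ of $A$ with the row $d^T$ appended. Hence, for every basis, feasible or not,

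$$D_Bz^B\ \text{is integral},\qquad \|D_Bz^B\|_\infty\le G:=(m+1)\Delta U. \tag{3}$$

Every $(y,z)$ with $A^Ty+z=d$ satisfies

$$b^Ty-b^Ty^B=-\sum_{i\in B}x^B_iz_i. \tag{4}$$

We call $-x_i^B$ the *rate* of $i\in B$. Dantzig's rule relaxes the inequality with the largest rate.

## 2 An example

In this section we describe (2) by its inequalities $A^Ty\le d$, so variables correspond to rows of $A$ and inequalities to columns. We first study a system with constant *offsets* $\alpha_l,\beta_l$. We then generate the offsets by further variables.

Let $L$ and $R$ be positive integers, and suppose that

$$\beta_0>0,\qquad 0<\alpha_l<\beta_l\ \ (1\le l\le L+1),\qquad \alpha_l+\beta_l\le\alpha_{l+1}\ \ (1\le l\le L). \tag{5}$$

The variables, called *nodes*, are $v$, the pairs $p_l,q_l$ for $0\le l<L$, and the *drivers* $r_j,r_j'$ for $1\le j\le R$. Put $p_L=v$ and $q_L=0$, and define

$$\sigma_j=(-1)^{j-1},\qquad M_j=5^{R-j}2^{L+1},\qquad \Phi=\sum_{l=0}^{L-1}2^l(p_l-q_l).$$

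Consider the problem

$$\begin{array}{lll}
\max & \Phi+\sum_{j=1}^R\sigma_jM_j(3r_j+2r_j'),\\
\text{subject to} & 0\le v\le\alpha_{L+1},\\
& p_{l-1}\le p_l,\quad p_{l-1}\le q_l+\alpha_l & (1\le l\le L),\\
& q_{l-1}\ge q_l,\quad q_{l-1}\ge p_l-\beta_l & (1\le l\le L),\\
& v\le r\le\beta_{L+1} & (r\in\{r_j,r_j'\},\ j\text{ odd}),\\
& -\beta_0\le r\le v & (r\in\{r_j,r_j'\},\ j\text{ even}).
\end{array} \tag{6}$$

Regard each inequality as an edge joining two nodes, or joining a node to the *root* $q_L=0$. A set of inequalities is linearly independent exactly when it forms a forest.

Write $v_l=p_l-q_l$. A feasible point is *folded* if, for all $l$,

$$p_{l-1}=\min\{p_l,\ q_l+\alpha_l\},\qquad q_{l-1}=\max\{q_l,\ p_l-\beta_l\}.$$

Every feasible point satisfies $v_{l-1}\le T_l(v_l)$, where

$$T_l(x)=\min\{x,\ \alpha_l,\ \alpha_l+\beta_l-x\}.$$

Equality holds exactly when both equations above hold for this $l$.

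**Lemma 1** *At every feasible point of (6), the tight inequalities are linearly independent.*

**Proof:** At most one inequality of each driver is tight, because $-\beta_0<v<\beta_{L+1}$. So no driver lies on a cycle of tight edges. Let $F_l$ be the graph of tight edges on the nodes $p_i,q_i$ with $i\ge l$. We prove by downward induction that $F_l$ is a forest, and that $p_l$ and $q_l$ lie in different components whenever $0<v_l<\alpha_{l+1}$. This is clear for $l=L$.

Assume it for $l$. If both edges from $p_{l-1}$ to level $l$ are tight, then $v_l=\alpha_l$. If both edges from $q_{l-1}$ are tight, then $v_l=\beta_l$. At most one of these events occurs, and in either case $0<v_l<\alpha_{l+1}$. The node concerned therefore joins two different components of $F_l$, and $F_{l-1}$ is a forest.

Now let $0<v_{l-1}<\alpha_l$. If $p_{l-1}$ or $q_{l-1}$ is isolated in $F_{l-1}$, we are done. Otherwise $v_{l-1}=T_l(v_l)$, so

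$$v_l\in(0,\alpha_l)\cup(\beta_l,\alpha_l+\beta_l)\subset(0,\alpha_{l+1}).$$

Then $p_{l-1}$ and $q_{l-1}$ are leaves, one attached to $p_l$ and the other to $q_l$. They lie in different components by the induction hypothesis. ■

**Lemma 2** *For a fixed value of $v$, the folded values of the $p_l$ and $q_l$ are the unique feasible values that maximize $\Phi$.*

**Proof:** Take a feasible point and put $\epsilon_l=T_{l+1}(v_{l+1})-v_l\ge0$ for $0\le l<L$. These numbers all vanish exactly when the point is folded. Let $v_l^*$ and $\Phi^*$ be the folded values for the same $v$. Each $T_l$ is 1-Lipschitz, so $|v_l-v_l^*|\le\sum_{i\ge l}\epsilon_i$ and

$$v_l-v_l^*\le-\epsilon_l+\sum_{i>l}\epsilon_i.$$

Multiplying by $2^l$ and summing gives $\Phi-\Phi^*\le-\sum_i\epsilon_i$. ■

**Lemma 3** *Started at the vertex where all nodes are zero, Dantzig's rule makes at least $R\,2^{L+1}$ pivots on (6).*

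**Proof:** We show that the run begins with $R$ stages. At the start of stage $j$:

- the point is folded;
- $v=0$ if $j$ is odd, and $v=\alpha_{L+1}$ if $j$ is even;
- the drivers with index at least $j$ equal $v$;
- the other drivers are at their outer bounds, $\beta_{L+1}$ or $-\beta_0$.

This holds for $j=1$. Consider the path on which $v$ moves in direction $\sigma_j$ to its other bound, the point stays folded, and the drivers with index at least $j$ move with $v$. We count the edges of this path and then show that the rule follows it.

Define $E_0=\emptyset$ and $E_l=\{\alpha_l,\beta_l\}\cup T_l^{-1}(E_{l-1})$. Each $x\in(0,\alpha_l)$ has exactly two preimages under $T_l$, namely $x$ and $\alpha_l+\beta_l-x$. By induction, $E_l\subset(0,\alpha_{l+1})$ and $|E_l|=2^{l+1}-2$.

On the path, some $p_l$ or $q_l$ has both of its defining inequalities tight exactly when $v\in E_L$. Between consecutive points of $E_L\cup\{0,\alpha_{L+1}\}$, the bounds on $v$ are slack and every other node has exactly one of its two inequalities tight. At each of these points a further inequality is tight. By Lemma 1, the path consists of $2^{L+1}-1$ edges of the feasible polyhedron.

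At a vertex, the tight inequalities form a spanning tree in which the drivers are leaves. Relaxing an inequality by one unit shifts the part $X$ of the tree that it separates from the root by $+1$ or $-1$. The rate is this sign times the sum of the objective coefficients in $X$. We use the estimates

$$\sum_{l=0}^{L-1}2\cdot2^l<M_j,\qquad \Big|\sum_{i>j}5\sigma_iM_i\Big|\le M_j. \tag{7}$$

The second holds because the sum alternates and its terms decrease. At a vertex of the path there are three cases.

1. $X$ is a single driver. The rate is negative if its index is less than $j$, and is at most $3M_j$ otherwise.
2. $X$ contains only nodes $p_l,q_l$ with $l<L$. The rate is less than $M_j$.
3. $X$ contains $v$. Then the drivers in $X$ are exactly those with index at least $j$. By (7), the rate exceeds $3M_j$ if $v$ moves in direction $\sigma_j$, and is negative otherwise.

The next edge of the path moves $v$ in direction $\sigma_j$. The drivers contribute equally to the rates of all such edges. By Lemma 2, the edge that stays folded has the strictly largest rate among them. Hence the rule follows the path to its end.

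At the end, the tight bound on $v$ is the only inequality in case 3, and its rate is negative. So $r_j$, whose rate is $3M_j$, moves to its outer bound in one pivot. By (7), the rate of the bound on $v$ is now less than $-2M_j+2M_j=0$. So $r_j'$, whose rate is $2M_j$, moves to its outer bound in the next pivot. This completes the stage, which has $2^{L+1}+1$ pivots. ■

It remains to generate as many offsets as possible from the three available resources. The subdeterminant supplies about $\log\Delta$ levels below 1. The costs supply about $\log U$ levels above 1. Sums of variables supply about $\log m$ further levels.

**Theorem 1** *Let $m,n,\Delta,U$ be positive integers with $n\ge3m$, $U\ge m/2$ and $m\ge40\log(2\Delta U)$. There are an $m\times n$ integer matrix $A$ of rank $m$ and integer vectors $b,d$ with the following properties.*

*(a) The largest absolute subdeterminant of $A$ is $\Delta$. For $\Delta=1$, $A$ is a node–arc incidence matrix with one row deleted.*

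*(b) $Ad=0$ and $\|d\|_\infty=U$.*

*(c) Problem (2) is nondegenerate and has an optimal solution.*

*(d) The first $m$ columns form a feasible basis of (2), from which Dantzig's rule makes at least $2^{-15}m^2\Delta U$ pivots.*

**Proof:** The assumptions give $m\ge40$ and $U\ge20$. Put

$$k=\max\{0,\lfloor\log\Delta\rfloor-2\},\quad s=\lfloor\log(U/20)\rfloor,\quad t=\lfloor\log(m/16)\rfloor,\quad L=k+s+t.$$

A *parameter of size* $\lambda$, where $\lambda$ is a positive integer, is a new variable $u$ subject to

$$u\le\lambda+1,\qquad -u\le-\lambda,\qquad -u\le2\lambda+1. \tag{8}$$

Thus $u\in[\lambda,\lambda+1]$, and the third inequality is never tight.

*The offsets.* Let $\beta_0$ be a parameter of size 1. Introduce a variable $w$, and impose (8) with $\lambda=1$ on $u=\Delta w$. We count $w$ among the parameters. For $1\le l\le k$, put

$$\alpha_l=(2^l-1)w,\qquad \beta_l=2^lw.$$

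For $0\le i\le s+t$, define

$$(\nu_i,\lambda_i)=\begin{cases}(1,\ 5\cdot2^i-4)& (i\le s),\\ (2^{i-s},\ \lambda_s+2(i-s))&(i>s).\end{cases}$$

Let $\alpha_{k+1+i}$ be the sum of $\nu_i$ new parameters of size $\lambda_i$. Let $\beta_{k+1+i}$ be the sum of $\nu_i$ new parameters of size $\lambda_i+2$.

Condition (5) holds for all feasible values of the parameters. Indeed, $0<\alpha_l<\beta_l$ is clear, and $\alpha_l+\beta_l=\alpha_{l+1}$ for $l<k$. If $k\ge1$, then $\alpha_k+\beta_k<2^{k+2}/\Delta\le1\le\alpha_{k+1}$. For $0\le i<s+t$,

$$\alpha_{k+1+i}+\beta_{k+1+i}\le\nu_i(2\lambda_i+4)=\nu_{i+1}\lambda_{i+1}\le\alpha_{k+2+i}.$$

*The dimensions.* The number of variables other than drivers is

$$m_0=1+2k+4s+2t+2^{t+2}\le4\log(2\Delta U)+\frac m8+\frac m4\le\frac m2.$$

Take $R=\lfloor(m-m_0)/2\rfloor\ge m/5$. If $m-m_0$ is odd, add an unused parameter of size 1. There are now $m$ variables, with two inequalities for each node and three for each parameter. This gives at most $3m-3$ inequalities. Add the pair

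$$\beta_0\le U,\qquad -\beta_0\le U, \tag{9}$$

and then copies of $-\beta_0\le0$ until there are $n$ inequalities. None of the added inequalities is ever tight. The objective is that of (6), plus a large integer $H$ times the sum of the parameters.

*Proof of (a).* Each offset that does not involve $w$ is a sum $\theta=u_1+\dots+u_\nu$ of its own parameters. It occurs in (6) only through one expression $h_0+\theta$ or $h_0-\theta$, where $h_0$ is a node or zero. Replace the variables $u_i$ by

$$h_i=h_0\pm(u_1+\dots+u_i),$$

with the same sign. This unimodular change of variables preserves all slacks and rates. We define $A$ in the new variables.

Apart from its term in $w$, each inequality now involves one variable with coefficient $\pm1$, a difference of two variables, or nothing. Thus $A$ without the row of $w$ is totally unimodular. That row has entries $\pm\Delta$ in three columns that are otherwise zero. The absolute values of its other entries sum to $\sum_{l=1}^k(2^{l+1}-1)<\Delta$.

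Consider a square submatrix that uses this row. If it contains one of the three columns, expand along that column. Otherwise expand along the row. In both cases the determinant is at most $\Delta$ in absolute value, and $\Delta$ itself is an entry. For $\Delta=1$ we have $k=0$, and $A$ is an incidence matrix with the row of the root deleted.

*Proof of (b).* The offsets are variables, so all inequalities of (6) have right-hand side zero. Each triple (8) contributes zero to $Ad=\sum_id_ia_i$, since $(\lambda+1)+\lambda-(2\lambda+1)=0$. So does the pair (9). The right-hand sides in (8) are at most

$$2(\lambda_{s+t}+2)+1\le10\cdot2^s+4t\le\frac U2+\frac m4\le U$$

in absolute value. Together with (9), this gives $\|d\|_\infty=U$.

*Proof of (c).* Use the original variables. In a linear relation among tight inequalities, those of (6) must have coefficient zero, by Lemma 1 applied to the node coordinates. The remaining tight inequalities bound distinct parameters, so they too have coefficient zero. Hence (2) is nondegenerate. The parameters and drivers are bounded, and $v_l\le\alpha_{l+1}$, so the objective is bounded above.

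*Proof of (d).* Start with all parameters at their upper bounds and all nodes zero. This is a vertex, so $A$ has rank $m$. List its tight inequalities first.

Consider any basis containing the upper bounds of all the parameters. The rate of each such bound is $-H$ or $-H/\Delta$, plus a number independent of $H$. The other rates are those of (6). There are finitely many bases, so for large $H$ the parameters never move. By Lemma 3, the number of pivots is at least

$$R\,2^{k+s+t+1}\ge\frac m5\cdot\frac\Delta8\cdot\frac U{40}\cdot\frac m{32}\cdot2\ge2^{-15}m^2\Delta U.\qquad■$$

## 3 Upper bounds for an artificial problem

In this section we prove two upper bounds for (2). The first is nearly linear in $\Delta$ and allows degeneracy. The second has the optimal exponent of $m$ when $\Delta$ is bounded. Ties may be broken arbitrarily.

We say that a pivot *moves* if it changes $y$. A moving pivot has *class* $D$, where $D$ is a power of two, if its new basis $B'$ satisfies $D\le D_{B'}<2D$. There are at most $\log2\Delta$ classes.

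**Lemma 4** *Dantzig's rule makes $O(m^2G\log(mG))$ moving pivots of each class.*

**Proof:** Let $B_1,\dots,B_T$ be the new bases of the moving pivots of class $D$, in order. Put

$$g_j=b^Ty^{B_T}-b^Ty^{B_j},$$

so that $g_j>0$ for $j<T$. Consider the pivot that leads to $B_j$, where $j\ge2$. Let $B$ be its old basis and $\mu>0$ its rate, and put $g=b^Ty^{B_T}-b^Ty^B\le g_{j-1}$.

By (3), the entries of $z^{B_T}$ lie in $[0,G/D]$. Since $\mu$ is the largest rate, (4) gives $g\le\mu mG/D$. The slack of the relaxed inequality becomes a positive multiple of $1/D_{B_j}$. The pivot therefore gains at least $\mu/(2D)\ge g/(2mG)$, and

$$g_j\le\Big(1-\frac1{2mG}\Big)g_{j-1}. \tag{10}$$

Note that $D$ has cancelled.

The rest is a form of Goemans's lemma on geometrically decreasing sums (see [10]). Let $j_1,\dots,j_N$ be the indices $1,\ 1+3mG,\ 1+6mG,\dots$ that are less than $T$. Then $T\le3mGN+1$, and (10) gives $g_{j_{l+1}}<g_{j_l}/4$.

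Let $\xi_l\in\{0,\dots,G\}^m$ be the restriction of $D_{B_{j_l}}z^{B_{j_l}}$ to the coordinates in $B_T$. By (4) for the basis $B_T$, the inner product of $\xi_l$ with the basic part of $x^{B_T}$ is $D_{B_{j_l}}g_{j_l}$. These inner products are positive, and each is less than half of its predecessor. So the $2^N$ subset sums of the vectors $\xi_l$ are distinct, and

$$2^N\le(NG+1)^m.$$

This gives $N=O(m\log(mG))$. ■

**Lemma 5** *If (2) is nondegenerate and has an optimal solution, Dantzig's rule makes at most $4mG\Delta\log(8mG\Delta)$ pivots.*

**Proof:** Let $B^*$ be an optimal basis, $x^*=x^{B^*}\ge0$, and $f^*$ the optimal value. By (4), $f^*-b^Ty=(x^*)^Tz$ whenever $A^Ty+z=d$. Consider a pivot with rate $\mu$ from a basis $B$ with gap $g=f^*-b^Ty^B>0$. Define

$$S=\{i\in B^*\mid x_i^*>g/(2mG)\},\qquad \kappa=|S\setminus B|.$$

The polyhedron defined by $A^Ty+z=d$, $z_B\ge0$ and $z_S=0$ contains the optimal solution and contains no line. It therefore has a vertex. The columns in $S$ are independent, so this vertex is the basic solution of a basis $B'$ with $S\subseteq B'\subseteq S\cup B$. In particular, $|B\setminus B'|=\kappa$. The basis $B'$ need not be feasible for (2), but (3) still applies. Hence

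$$f^*-b^Ty^{B'}=\sum_{i\in B^*\setminus S}x_i^*z_i^{B'}\le\frac g2,\qquad
b^Ty^{B'}-b^Ty^B=-\sum_{i\in B\setminus B'}x_i^Bz_i^{B'}\le\mu\kappa G.$$

Thus $g\le2\mu\kappa G$, and the pivot gains at least $\mu/\Delta\ge g/(2\kappa G\Delta)$.

For $i\in S\setminus B$, nondegeneracy gives $z_i^B\ge1/\Delta$, and so $x_i^*\le g\Delta$. If $2^e<g\le2^{e+1}$ for an integer $e$, it follows that

$$\kappa\le\kappa_e:=\big|\{i\in B^*\mid 2^e/(2mG)<x_i^*\le2^{e+1}\Delta\}\big|.$$

The pivots that start with a gap in $(2^e,2^{e+1}]$ gain at most $2^{e+1}$ in total. There are therefore at most $4\kappa_eG\Delta$ of them. Each $i\in B^*$ is counted in $\kappa_e$ for at most $\log(8mG\Delta)$ values of $e$. Summing over $e$ proves the lemma. ■

Substituting $G=(m+1)\Delta U$, and summing Lemma 4 over the classes, we obtain the next theorem.

**Theorem 2** *From any feasible basis of (2), Dantzig's rule makes*

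$$O\big(m^3\Delta U\log(2\Delta)\log(2m\Delta U)\big)$$

*moving pivots. If (2) is nondegenerate and has an optimal solution, the total number of pivots is*

$$O\big(m^2\Delta U\rho\log(2m\Delta U)\big).$$

## 4 The number of pivots of the whole algorithm

We first treat the search for a feasible basis in [7, Section 3]. Given a basis, it sets $I=\{i\mid z_i<0\}$. It then uses Dantzig's rule to maximize $\sum_{i\in I}z_i$, subject to $z_i\le0$ for $i\in I$ and $z_i\ge0$ for $i\notin I$. As soon as a slack with index in $I$ reaches zero, that index leaves $I$. We bound all the resulting problems together.

**Lemma 6** *The first phase makes $O(m^2\Delta U\log(2\Delta)\log(2n\Delta U))$ moving pivots.*

**Proof:** Let $\varphi(z)=\sum_i\min\{z_i,0\}$. During each pivot, $\varphi$ agrees with the current objective $\sum_{i\in I}z_i$. Let $B$ be the current basis, $\mu$ its largest rate, and $z'$ any later iterate. Since $B\cap I=\emptyset$ and $I$ only shrinks, $z'_B\ge0$. Applying (4) to the current objective gives

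$$\varphi(z')-\varphi(z^B)\le\sum_{i\in I}(z_i'-z_i^B)\le\mu\sum_{i\in B}z_i'.$$

So the derivation of (10) applies to each class, with $\varphi$ in place of $b^Ty$.

By (3), $g_1\le nG$. Each $\varphi(z^B)$ is a multiple of $1/D_B$, so every positive $g_j$ is at least $1/\Delta^2$. Each class therefore has $O(mG\log(nG\Delta))$ moving pivots. ■

**Theorem 3** *Consider Mizuno's algorithm with $U=n^2\Delta$ and $\tau=n\Delta$.*

*(a) If (1) has an optimal solution and all the artificial problems, including those of the first phase, are nondegenerate, the number of pivots is $O(m^2n^3\Delta^2\rho\log(2n\Delta))$. Without nondegeneracy, the number of moving pivots is $O(m^3n^3\Delta^2\log(2\Delta)\log(2n\Delta))$.*

*(b) If $n\ge3m$ and $m\ge80\log(2n\Delta)$, there is a problem satisfying the assumptions of (a) on which the algorithm, started from the first $m$ columns, makes at least $2^{-15}m^2n^2\Delta^2$ pivots.*

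**Proof:** (a) The set $J$ is nonempty in every iteration [7, Lemma 2], so at most $n$ problems (2) are treated. An index $i$ of the optimal basis satisfies $\tilde c_i-a_i^T\bar y=\tilde c_i-d_i\le0$, and is not deleted. Hence $A_K$ keeps rank $m$, and $A_Kx_K=b$ keeps a nonnegative solution.

The dual of (1) is feasible. Dual feasibility is preserved by deleting columns, projecting, scaling and rounding up. So each problem (2) in Step 2 has an optimal solution. Now apply Theorem 2 and Lemma 6 with $U=n^2\Delta$, and note that $\log2\Delta\le\rho$.

(b) Theorem 1 applies with $U=n^2\Delta$. Take $c=d$. Step 0 then solves the nondegenerate problem of Theorem 1, and no other problem. ■

The lower bound does not depend on the shortcut in Step 0. For $c=2d$ that step is skipped. Since $Ad=0$, Step 1 returns exactly $d$, and the first execution of Step 2 makes the same pivots.

One of the two factors $\Delta$ comes from the scale $U$, so it is natural to try other constants. Let an integer $U\ge1$ and a real $\tau$ be chosen as functions of $m,n,\Delta$. We call the choice *correct* if the following holds for every problem that has an optimal solution and reaches Step 2: the first set $J$ is nonempty, and some optimal solution of (1) vanishes on $J$.

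**Lemma 7** *If $m\ge2$ and $n\ge2m+1$, every correct choice has $U\ge(m-1)\Delta-1$.*

**Proof:** Suppose that $U\le(m-1)\Delta-2$. Put $\epsilon=1/(4\Delta)$ and $\eta=\epsilon/(m\Delta)$. Let $e_i$ be the unit vectors, let $b=e_1+\dots+e_m$, and put $a=e_m-\Delta(e_1+\dots+e_{m-1})$. Take the following columns and costs, where $i$ ranges over $1,\dots,m-1$ and there are $n-2m$ zero columns.

| Column | $e_i$ | $-e_i$ | $e_m$ | $a$ | $0$ |
|---|---|---|---|---|---|
| Cost | $\eta$ | $\eta+1/4$ | $\epsilon$ | $-\epsilon$ | $U$ |
| Rounded cost | $1$ | $1$ | $1$ | $0$ | $U$ |

The largest subdeterminant is $\Delta$. Also $Ac=0$ and $\|c\|_\infty=U$, so $\tilde c=c$. The unique optimal solution of (2) is $\bar y=(1,\dots,1)^T$.

The quantity tested against $\tau$ equals $(m-1)\Delta-1-\epsilon\ge U+3/4$ for the column $a$. For every other column it is at most $\max\{U,3/2\}$. Thus any nonempty $J$ contains $a$.

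Now eliminate the variables of $e_1,\dots,e_m$ from (1). The variable of $a$ ranges over $[0,1]$ and has reduced cost $-2\epsilon+(m-1)\Delta\eta<0$. All other reduced costs are positive. So the unique optimal solution gives $a$ the value 1, and the choice is not correct. ■

**Theorem 4** *Let $n\ge3m$ and $m\ge80\log(2n\Delta)$. For every correct choice of $U$ and $\tau$, there is a problem with a nondegenerate dual and an optimal solution on which the algorithm, started from the first $m$ columns, makes at least $2^{-16}m^3\Delta^2$ pivots.*

**Proof:** Apply Theorem 1 with the cost bound $U_0=(m-1)\Delta-1\ge m\Delta/2$. By Lemma 7, $U\ge U_0$. Raise both right-hand sides in (9) to $U$, and take $c=d$. The added inequalities remain slack, so the run is unchanged. It has at least $2^{-15}m^2\Delta U_0$ pivots. ■

## 5 Concluding remarks

The exponent of $\Delta$ in Mizuno's theorem can be lowered from three to two. It cannot be lowered further, even after the scale and threshold are changed. An algorithm with a smaller exponent must alter something else, such as the pivoting rule, the starting bases, or the way the artificial problems are formed. Our example gives no lower bound for such algorithms.

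Two polynomial gaps remain. For one artificial problem, the upper bound exceeds the lower bound by $\rho$ times a logarithm. This is polylogarithmic in $m\Delta U$ when either $m$ or $\Delta$ is, but we do not know whether $\rho$ is needed when both are large. For the whole algorithm there is a further factor $n$, because the example makes only one artificial problem expensive. In the totally unimodular case with $n=3m$, the worst case under nondegeneracy thus lies between $\Omega(n^4)$ and $O(n^5\log n)$, compared with the earlier bound $O(n^7\log n)$. As in [7], we do not bound the number of degenerate pivots.

## References

[1] Y. Disser and M. Skutella, The simplex algorithm is NP-mighty, arXiv:1311.5935 (2013)

[2] T. Kitahara and S. Mizuno, Klee–Minty's LP and upper bounds for Dantzig's simplex method, *Oper. Res. Lett.*, 39, 88–91 (2011)

[3] T. Kitahara and S. Mizuno, Lower bounds for the maximum number of solutions generated by the simplex method, *J. Oper. Res. Soc. Japan*, 54, 191–200 (2011)

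[4] T. Kitahara and S. Mizuno, On the number of solutions generated by the dual simplex method, *Oper. Res. Lett.*, 40, 172–174 (2012)

[5] T. Kitahara and S. Mizuno, A bound for the number of different basic solutions generated by the simplex method, *Math. Program.*, 137, 579–586 (2013)

[6] K. Kukharenko and L. Sanità, On the number of degenerate simplex pivots, arXiv:2311.15799 (2023)

[7] S. Mizuno, A strongly polynomial simplex method for totally unimodular LP, Technical Report 2014-3, Department of Industrial Engineering and Management, Tokyo Institute of Technology (2014)

[8] S. Mizuno, N. Sukegawa and A. Deza, A primal-simplex based Tardos' algorithm, arXiv:1409.1999 (2014)

[9] J. B. Orlin, On the simplex algorithm for networks and generalized networks, *Math. Program. Study*, 24, 166–178 (1985)

[10] T. Radzik, Fractional combinatorial optimization, in *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 429–478 (1998)

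[11] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.*, 34, 250–256 (1986)

[12] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, *Math. Oper. Res.*, 36, 593–603 (2011)

[13] N. Zadeh, A bad network problem for the simplex method and other minimum cost flow algorithms, *Math. Program.*, 5, 255–266 (1973)
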